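\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bX}{\mathbb X}
\newcommand{\bG}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\hat T}
\newcommand{\hr}{\hat\rho}
\newcommand{\hs}{\hat\sigma}
\newcommand{\hH}{\hat H}

\begin{document}
\title{Sharp constraints on the estimation error of LASSO\\ along its regularization path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which pairs (training error, estimation error) can occur together, as $N\to\infty$, on one regularization path in Gaussian linear regression with $N$ data and $p>N$ features. For any positive definite covariance, any signal and any convex regularizer with a unique minimizer, these pairs obey two explicit inequalities. Every finite set obeying them is attained by LASSO with a diagonal-plus-rank-two covariance, provided that $p/N\to\infty$, $\log p=o(\sqrt N)$, and the signal-to-noise ratio may grow like a power of $\log(p/N)$. In particular, between two consistent tuning parameters the squared estimation error can reach $\frac{1+\sqrt5}{2}$ times the noise variance, and no more. We also show that the risk of LASSO, truncated at the noise level and floored at $\frac{\log N}{N}$, is always within a factor $O(\log p)$ of a non-decreasing bias plus a non-increasing variance. This factor is optimal for $p\le\exp(N^{1/5})$.
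\end{abstract}

This paper starts from the work of Lecu\'e and Shang \cite{LS26}. For diagonal covariances, their Feature Space Decomposition (FSD) expresses the error of LASSO, up to constants, as a bias that grows with the tuning parameter plus a variance that, under an explicit criterion, decreases. They propose such decompositions for regularized estimators in general. We find the exact price of leaving the diagonal case, and the law that replaces monotonicity.

\section{Introduction}

The setting is linear regression with $N$ data and $p>N$ Gaussian features. The rows of $\bX\in\bR^{N\times p}$ are independent copies of $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite but need not be diagonal. The response is $y=\bX\beta^\star+\xi$, where $\xi\sim\mathcal N(0,\sigma_\xi^2I_N)$ is independent of $\bX$ and $\sigma_\xi>0$. By a \emph{regularizer} we mean a convex function $\Psi:\bR^p\to\bR$ with a unique minimizer. Its \emph{regularization path} is any measurable choice of
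\[
\hat\beta_\lambda\in\operatorname*{argmin}_{\beta\in\bR^p}\Big(\frac1{2N}\|y-\bX\beta\|_2^2+\lambda\Psi(\beta)\Big)\quad(\lambda>0),
\qquad
\hat\beta_0\in\operatorname*{argmin}_{\bX\beta=y}\Psi(\beta).
\]
The choice $\Psi=\|\cdot\|_1$ gives LASSO, and basis pursuit at $\lambda=0$. We measure errors in units of the empirical noise level $\hs=\|\xi\|_2/\sqrt N=\sigma_\xi(1+O_{\bP}(N^{-1/2}))$:
\[
T(\beta)=\frac{\|y-\bX\beta\|_2}{\hs\sqrt N},\qquad
\hT_\lambda=T(\hat\beta_\lambda),\qquad
\hr_\lambda=\frac{\|\Sigma^{1/2}(\hat\beta_\lambda-\beta^\star)\|_2}{\hs}.
\]
The training error $\hT_\lambda$ is non-decreasing in $\lambda$. Our question is how the estimation error $\hr_\lambda$ can vary along the path.

\subsection{Main results}

The answer involves one function and its Bregman divergence. For $t,u\ge0$, let
\[
H(t)=\sqrt{1+t^2},\qquad D(u,t)=H(u)-H(t)-H'(t)(u-t)=H(u)-\frac{1+ut}{H(t)}.
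\]
We call a set $\mathcal S\subset[0,\infty)^2$ \emph{admissible} if, for all $(T,\rho),(T',\rho')\in\mathcal S$ with $T\le T'$,
\begin{equation}\label{eq:adm}
T\le H(\rho)\qquad\mbox{and}\qquad D(\rho',\rho)\le T'-T.
\end{equation}
The first theorem says that every path is nearly admissible. Its remainders do not involve $p$, $\Sigma$, $\beta^\star$ or $\Psi$.

\begin{Theorem}\label{th:nec}
Let $N^{-1/2}\le\eps\le1$. For any $\Sigma$, $\beta^\star$ and regularizer $\Psi$, there is an event $\Omega_\eps$ of probability at least $1-C\eps^{-4}\exp(-N\eps^2/8)$, with $C$ absolute, on which the following holds. For all $0\le\lambda\le\lambda'$ with $\hr_\lambda\le1/\eps$, and all $u\le1/\eps$ between $\hr_\lambda$ and $\hr_{\lambda'}$ (endpoints included),
\begin{align}
\hT_\lambda&\le H(\hr_\lambda)+13\eps(\hr_\lambda+\eps),\label{eq:one}\\
D(u,\hr_\lambda)&\le\hT_{\lambda'}-\hT_\lambda+21\eps^{1/2}(\hr_\lambda+u+\eps)^{3/2}.\label{eq:two}
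\end{align}
\end{Theorem}

The second theorem says that there is no other constraint, even for LASSO. We state it at a scale $\delta$, so that it covers errors of constant order ($\delta=1$) as well as vanishing errors.

\begin{Assumption}\label{ass}
Let $k\ge1$ and $1\le n\le N$ be integers, let $B\ge1$, and put $\delta=n/N$ and $L=\log(p/n)$. The set $\{(T_i,\rho_i):i\le k\}$ is admissible, $T_1>\dots>T_k$, and $\max\{\rho_i^2,1-T_i\}\le B\delta$ for every $i$. Moreover, $L$ exceeds a sufficiently large constant depending only on $k$ and $B$.
\end{Assumption}

\begin{Theorem}\label{th:suf}
Grant Assumption~\ref{ass}, and let $M\ge5\sqrt\delta L^{2k}$. There exist
\begin{itemize}
\item a positive definite $\Sigma$ that is the sum of a diagonal matrix and a matrix of rank at most two,
\item a $1$-sparse $\beta^\star$ with $\|\Sigma^{1/2}\beta^\star\|_2=M\sigma_\xi$, and
\item deterministic $\lambda_1>\dots>\lambda_k\ge0$, with $\lambda_k=0$ if and only if $T_k=0$,
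\end{itemize}
such that LASSO satisfies, for a constant $C$ depending only on $k$ and $B$,
\[
\bP\Big\{\forall i\le k,\quad|\hT_{\lambda_i}-T_i|+|\hr_{\lambda_i}-\rho_i|\le C\sqrt{\delta/L}\Big\}\ge1-C\exp\Big(-\frac n{CL^2}\Big).
\]
\end{Theorem}

Taking $\eps=N^{-1/4}$ and $n=N$ gives a complete characterization. \textbf{A finite subset of $[0,\infty)^2$ is a limit in probability, as $N\to\infty$, of points $(\hT_\lambda,\hr_\lambda)$ on a common regularization path if and only if it is admissible.} When it is, LASSO attains it in any dimensions with $p/N\to\infty$ and $\log p=o(\sqrt N)$.

The third theorem bounds, for given $p$, how far the error of LASSO can rise between two small values.

\begin{Theorem}\label{th:log}
Let $\Psi=\|\cdot\|_1$. There is an absolute constant $C$ such that, on $\Omega_\eps$, for all $0\le\lambda_-\le\lambda\le\lambda_+$,
\[
\min\{\hr_\lambda^2,1\}\le C\Big(r^2\log\Big(e+\frac p{Nr^2}\Big)+\hr_{\lambda_+}^2\Big),\qquad\mbox{where }r=\hr_{\lambda_-}+\eps.
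\]
\end{Theorem}

The three theorems are proved in Sections~\ref{sec:A}, \ref{sec:B} and~\ref{sec:C}. Their consequence for bias-variance decompositions is Corollary~\ref{cor} in Section~\ref{sec:bv}.

\subsection{Examples}

In these examples $N\to\infty$, the problem may change with $N$, and limits are in probability. A tuning parameter is \emph{consistent} if $\hr_\lambda\to0$. The verifications are in Section~\ref{sec:E}.

\begin{Example}[The golden ratio]\label{ex:gold}
Let $\varphi=\frac{1+\sqrt5}2$. For any regularizer, if $\lambda_-\le\lambda_+$ are both consistent, then
\[
\sup_{\lambda_-\le\lambda\le\lambda_+}\|\Sigma^{1/2}(\hat\beta_\lambda-\beta^\star)\|_2^2\le(\varphi+o_{\bP}(1))\,\sigma_\xi^2 .
\]
The constant is attained. If $p/N\to\infty$ and $\log p=o(\sqrt N)$, there are problems in which basis pursuit is consistent, LASSO is consistent at some $\lambda_+$, and $\hr_\lambda^2\to\varphi$ at some $0<\lambda<\lambda_+$. In contrast, if $p=O(N)$, then LASSO is consistent throughout any interval with consistent endpoints.
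\end{Example}

\begin{Example}[A budget for multiple descent]\label{ex:many}
Fix $h_1,\dots,h_m>0$. There is a sequence of problems whose paths alternate between $m+1$ consistent tuning parameters and $m$ tuning parameters at which $\hr_\lambda^2$ tends to $h_1,\dots,h_m$ if and only if
\[
\sum_{j=1}^m\frac{h_j}{\sqrt{1+h_j}}\le1 .
\]
\end{Example}

\begin{Example}[Rough curves]\label{ex:rough}
Let $f:[0,1]\to[0,\infty)$ satisfy $|f(T)-f(T')|^2\le2|T-T'|$. There is a sequence of LASSO problems with $p=N^2$ for which $\sup\{|\hr_\lambda-f(\hT_\lambda)|:\hT_\lambda\le1\}\to0$. The limiting error curve may thus be nowhere differentiable, or vanish exactly on a Cantor set.
\end{Example}

\section{Why study the shape of the error curve?}

Many arguments about tuning presume a U-shaped error curve, on which anything between two good tuning parameters is good. This section recalls when that is known and explains how it fails.

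\subsection{Comparison with existing results}

\paragraph{Positive results.} For i.i.d.\ Gaussian entries in the proportional regime, the limiting risk of LASSO is quasi-convex in $\lambda$ \cite[Theorem 3.3]{MMB}. The results of \cite{LS26} give a U-shape up to constants for diagonal $\Sigma$, in the range of parameters that they cover. For general $\Sigma$ and any norm, \cite[Theorem 3]{ZKSS} shows that the error stays small all the way to interpolation under a covariance splitting condition. Example~\ref{ex:gold} shows that consistency at both ends cannot replace that condition, and gives the best bound that does follow from it.

\paragraph{Multiple descent.} Double descent in $\lambda$ is known for ridge regression \cite{YH}. Multiple descent in the dimension is studied in \cite{CMBK,LW}, and the LASSO path can have exponentially many linear pieces \cite{MY}. These works exhibit complicated curves. We know of no earlier result that describes all attainable curves, or that gives a sharp bound on the height of their oscillations.

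\paragraph{Exact error for a given problem.} The error at one tuning parameter is described by fixed point equations or local Gaussian widths in \cite{TOH,Cha,ZKSS,Han,CMW}. These descriptions depend on $(\Sigma,\beta^\star,\Psi)$. Theorem~\ref{th:nec} uses the same tools, namely Gordon's inequality as in \cite{ZKSS} and the concavity of the local width as in \cite{Cha}. It eliminates the dependence on the problem by comparing two points of one path, and Theorem~\ref{th:suf} shows that nothing is lost in doing so.

\subsection{Insights into LASSO from the construction}

This subsection is informal.

\paragraph{Where the inequality comes from.} Let $\omega(t)$ be the normalized Gaussian width of the part of $\{\Psi\le\Psi(\hat\beta_\lambda)\}$ within distance $t$ of the signal. Then $\hr_\lambda$ nearly minimizes $H-\omega$, and the minimum is nearly $\hT_\lambda$. Since $\omega$ is concave, it lies below the tangent to $H-\hT_\lambda$ at $\hr_\lambda$. Increasing $\lambda$ shrinks the set, so every later width lies below the same line. This is the second inequality of \eqref{eq:adm}.

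\paragraph{LASSO accepts bias in order to fit noise.} In Example~\ref{ex:gold}, with $\sigma_\xi=1$, the response is $MZ$ plus noise for a latent factor $Z$. LASSO chooses among three large groups of copies of $MZ$. The first is nearly clean. The second is contaminated by a common term $\sqrt\varphi Z'$ and by strong independent noise. The third carries the independent noise only. Each group costs slightly more in $\ell_1$ norm than the previous one.

Because $M$ is large, the total weight on the copies stays close to one. Independent noise absorbs residuals almost for free: weight $b$ on a noisy group lowers the training error by $b$ and adds only $O(1/\log(p/N))$ to $\hr_\lambda^2$, as for isotropic basis pursuit \cite{WDY}. Weight $b$ on the second group therefore gives training error $H(\sqrt\varphi\,b)-b$, which decreases up to $b=1$. As $\lambda$ decreases, LASSO moves to the second group and inherits its contamination. When the third group becomes affordable, it moves again and the error disappears.

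The idea that a small set of large width can pull least squares in a wrong direction appears in \cite[Proposition 1.5]{Cha}. Our choice of the costs of the groups is in the spirit of Afriat's construction in revealed preference theory \cite{Afr}.

\begin{Remark}[Standardized features]\label{rem:std}
Theorem~\ref{th:suf} also holds with $\Sigma_{jj}=1$ for all $j$, if the perturbation may have rank three and $\beta^\star$ may be $2$-sparse. See Section~\ref{sec:rem}.
\end{Remark}

\section{What remains of the bias-variance decomposition?}\label{sec:bv}

Section 3.2 of \cite{LS26} asks for a decomposition that is sharp up to constants and whose two terms are monotone in $\lambda$. It supplies one for diagonal $\Sigma$, and notes that sharpness is not known for the large signal bias and noise barrier of \cite{Bel}. We consider all candidates at once. For LASSO, let
\[
R(\lambda)=\bE\min\{\hr_\lambda^2,1\}+\frac{\log N}N .
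\]
Let $\kappa(\Sigma,\beta^\star)$ be the infimum of all $\kappa$ for which there are a non-decreasing $\mathrm{BIAS}\ge0$ and a non-increasing $\mathrm{VAR}\ge0$ with
\[
\mathrm{BIAS}(\lambda)+\mathrm{VAR}(\lambda)\le R(\lambda)\le\kappa\big(\mathrm{BIAS}(\lambda)+\mathrm{VAR}(\lambda)\big)\qquad\mbox{for all }\lambda\ge0 .
\]
Both functions may depend on the problem in any way.

\begin{Corollary}\label{cor}
There are absolute constants $c,C>0$ such that, for $p>N\ge C$, $\kappa(\Sigma,\beta^\star)\le C\log p$ for all $\Sigma$ and $\beta^\star$. If also $p\le\exp(N^{1/5})$, then $\kappa(\Sigma,\beta^\star)\ge c\log p$ for some diagonal-plus-rank-two $\Sigma$ and some $1$-sparse $\beta^\star$.
\end{Corollary}

\begin{proof}
Take $\eps^2=24\log N/N$, so that $\bP(\Omega_\eps^c)\le C/N$. Taking expectations in Theorem~\ref{th:log} gives $R(\lambda)\le C\log p\,(R(\lambda_-)+R(\lambda_+))$ whenever $\lambda_-\le\lambda\le\lambda_+$. The upper bound follows with
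\[
\mathrm{BIAS}(\lambda)=\tfrac12\inf_{\lambda'\ge\lambda}R(\lambda'),\qquad\mathrm{VAR}(\lambda)=\tfrac12\inf_{\lambda'\le\lambda}R(\lambda').
\]
For the lower bound, note that
\begin{equation}\label{eq:D0}
D(0,t)=1-\frac1{H(t)},\qquad D(t,0)=H(t)-1,\qquad D(0,t)+D(t,0)=\frac{t^2}{H(t)}.
\end{equation}
Hence the three points
\[
(1,0),\qquad\big(1/H(\sqrt\delta),\sqrt\delta\big),\qquad\big(1-\delta/H(\sqrt\delta),0\big)
\]
form an admissible set. Apply Theorem~\ref{th:suf} with $B=1$, $n=\lceil\sqrt N\rceil$ and $M=5\sqrt\delta L^6$, so that $\frac13\log p\le L\le N^{1/5}$. For large $N$, both the failure probability and $\log N/N$ are at most $\delta/L$. Thus $R(\lambda_2)\ge\delta/8$ and $R(\lambda_1)+R(\lambda_3)\le C\delta/L$. Any decomposition with factor $\kappa$ satisfies
\[
R(\lambda_2)\le\kappa\big(\mathrm{BIAS}(\lambda_1)+\mathrm{VAR}(\lambda_3)\big)\le\kappa\big(R(\lambda_1)+R(\lambda_3)\big).
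\]
Therefore $\kappa\ge cL$.
\end{proof}

\begin{Remark}[The obstruction occurs under strong regularization]\label{rem:well}
In this lower bound all three risks tend to zero. For $p=N^2$ and large $N$, the three tuning parameters also exceed the threshold $8\sigma_\xi z_N^{\mathrm{all}}/\sqrt N$ of \cite[Assumption 1]{LS26}, computed from the diagonal of $\Sigma$. See Section~\ref{sec:rem}.
\end{Remark}

\section{Summary and Outlook}

Under a Gaussian design, \eqref{eq:adm} is the only universal restriction on finitely many limit points of a convex regularization path, and LASSO realizes everything that it allows. A rank-two perturbation of a diagonal covariance is enough to raise the cost of a monotone bias-variance decomposition to its maximum, of order $\log p$.

Our covariances depend on $N$ and are ill-conditioned. We do not know whether rank one suffices, which curves remain when the signal-to-noise ratio is bounded, or whether Theorem~\ref{th:nec} extends to non-Gaussian designs.

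\appendix

\section{Proof of Theorem~\ref{th:nec}}\label{sec:A}

From now on $|\cdot|$ is the Euclidean norm and $B_2$ its unit ball. Condition on $\xi$, and use the variable $w=\Sigma^{1/2}(\beta-\beta^\star)/\hs$. Then $T(w)=|\xi/\hs-\bG w|/\sqrt N$ with $\bG=\bX\Sigma^{-1/2}$ standard Gaussian, and $\hr_\lambda=|\hat w_\lambda|$. Regard $\Psi$ as a function of $w$. Its sublevel sets $K_s=\{\Psi\le s\}$ are convex, and they are compact because the minimizer is unique. The definition of the path gives, for every $\lambda\ge0$,
\begin{equation}\label{eq:pareto}
\Psi(w)\le\Psi(\hat w_\lambda)\ \Rightarrow\ T(w)\ge\hT_\lambda,\qquad\qquad\Psi(w)<\Psi(\hat w_\lambda)\ \Rightarrow\ T(w)>\hT_\lambda .
\end{equation}
Comparing objectives also shows that $\Psi(\hat w_\lambda)$ is non-increasing and $\hT_\lambda$ is non-decreasing in $\lambda$.

For $h\sim\mathcal N(0,I_p/N)$ and $K_s\cap tB_2\neq\emptyset$, let
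\[
\omega_s(t)=\bE\max_{w\in K_s\cap tB_2}\langle h,w\rangle\ge0 .
\]
By convexity of $\Psi$ and of the norm, this function is non-decreasing and concave in each of $s$ and $t$. For $t\ge0$, let $\bar t$ be the smallest multiple of $\eps$ strictly larger than $t$. Since $H'(u)\le u$,
\begin{equation}\label{eq:round}
H(\bar t)-H(t)\le\eps\bar t .
\end{equation}

\subsection{Stochastic Argument}

We define $\Omega_\eps$ as the event of the following proposition.

\begin{Proposition}\label{prop}
With probability at least $1-C\eps^{-4}\exp(-N\eps^2/8)$, the following two statements hold.
\begin{enumerate}
\item For all $s$ and all $w\in K_s$ with $t=|w|\le1/\eps$,
\begin{equation}\label{eq:L}
T(w)\ge H(\bar t)-\omega_s(\bar t)-6\eps\bar t .
\end{equation}
\item For all $\lambda\ge0$, with $s=\Psi(\hat w_\lambda)$, and all $t\in[\eps,4/\eps]$ with $K_s\cap tB_2\ne\emptyset$,
\begin{equation}\label{eq:U}
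\hT_\lambda\le H(t)-\omega_s(t)+12\eps t .
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
Fix a multiple $t$ of $\eps$ in $[\eps,5/\eps]$. Write $A_s=K_s\cap tB_2$ and $s_0=\min_{tB_2}\Psi$. The set $A_{s_0}$ is a single point. Indeed, the midpoint of two distinct points of $A_{s_0}$ would be interior to $tB_2$, hence a global minimizer of $\Psi$, and then both points would be global minimizers. Thus $\omega_{s_0}(t)=0$.

The map $s\mapsto\omega_s(t)$ is continuous on $[s_0,\infty)$, by concavity and, at $s_0$, by dominated convergence. We can therefore choose $s_0<s_1<\dots<s_m$ such that consecutive values $\omega_{s_j}(t)$ differ by at most $\eps t$, and
\[
\mbox{either}\quad A_{s_m}=tB_2\quad\mbox{or}\quad\omega_{s_m}(t)\ge H(t)+4\eps t,\qquad\mbox{with }m\le\frac{H(t)}{\eps t}+5\le\frac7{\eps^2}.
\]
By Gaussian concentration, $\max_{A_{s_j}}\langle h,\cdot\rangle$ is within $\eps t$ of $\omega_{s_j}(t)$ with probability at least $1-2\exp(-N\eps^2/2)$. Apply Lemma~\ref{lem:gordon} to the noise vector $\xi/\hs$, and take a union bound over the $O(\eps^{-4})$ pairs $(t,j)$. With the stated probability, for all these pairs,
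\begin{align}
T(w)&\ge H(|w|)-\omega_{s_j}(t)-4\eps t\qquad\mbox{for all }w\in A_{s_j},\label{eq:L0}\\
\min_{A_{s_j}}T&\le\big(H(t)-\omega_{s_j}(t)+4\eps t\big)_+ .\label{eq:U0}
\end{align}

For \eqref{eq:L}, use the levels attached to the grid point $\bar t$. If $s\le s_m$, apply \eqref{eq:L0} with the smallest $s_j\ge s$, together with $\omega_{s_j}(\bar t)\le\omega_s(\bar t)+\eps\bar t$ and \eqref{eq:round}. If $s>s_m$, then either $A_s=A_{s_m}$ and we take $j=m$, or the right-hand side of \eqref{eq:L} is negative.

For \eqref{eq:U}, first let $t$ be a grid point. We claim that
\[
\hT_\lambda\le H(t)-\omega_s(t)+5\eps t .
\]
If $s=s_0$, this follows from \eqref{eq:pareto} and \eqref{eq:U0}. Otherwise let $s_j$ be the largest level strictly below $s$. The strict implication in \eqref{eq:pareto} gives
\[
0\le\hT_\lambda<\big(H(t)-\omega_{s_j}(t)+4\eps t\big)_+ .
\]
So the bracket is positive, which forces $j<m$ or $A_{s_j}=tB_2$. In both cases $\omega_s(t)\le\omega_{s_j}(t)+\eps t$, and the claim follows. For general $t\in[\eps,4/\eps]$, apply the claim at $\bar t\le2t$, and use \eqref{eq:round} and $\omega_s(\bar t)\ge\omega_s(t)$.
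\end{proof}

\subsection{End of the proof of Theorem~\ref{th:nec}}

Let $s=\Psi(\hat w_\lambda)$ and $a=\overline{\hr_\lambda}$. Inequality \eqref{eq:one} follows from \eqref{eq:U} at $t=a$, from $\omega_s\ge0$ and from \eqref{eq:round}.

For \eqref{eq:two}, choose $w$ on the segment $[\hat w_\lambda,\hat w_{\lambda'}]$ with $|w|=u$. By convexity, $w\in K_s$ and $T(w)\le\hT_{\lambda'}$. Put
\[
b=\bar u,\qquad m=\max\{a,b\}\in[\eps,2/\eps],\qquad\alpha=\sqrt{\eps/m}\in(0,1],\qquad t=(1-\alpha)a+\alpha b .
\]
Use \eqref{eq:U} at $t$, then the concavity of $\omega_s$, then \eqref{eq:L} at $\hat w_\lambda$ and at $w$:
\begin{align*}
\hT_\lambda&\le H(t)-(1-\alpha)\omega_s(a)-\alpha\omega_s(b)+12\eps m\\
&\le H(t)-(1-\alpha)\big(H(a)-\hT_\lambda\big)-\alpha\big(H(b)-\hT_{\lambda'}\big)+18\eps m .
\end{align*}
Since $H''\le1$, we have $H(t)\le H(a)+\alpha H'(a)(b-a)+\alpha^2m^2/2$. Substituting and dividing by $\alpha$,
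\[
D(b,a)\le\hT_{\lambda'}-\hT_\lambda+\frac{\alpha m^2}2+\frac{18\eps m}\alpha\le\hT_{\lambda'}-\hT_\lambda+19\eps^{1/2}m^{3/2}.
\]
Both partial derivatives of $D$ are bounded by $m$ in absolute value on $[0,m]^2$. Hence $D(u,\hr_\lambda)\le D(b,a)+2\eps m$. Since $\eps\le m\le\hr_\lambda+u+\eps$, this proves \eqref{eq:two}.\qed

\section{Proof of Theorem~\ref{th:suf}}\label{sec:B}

By scaling, assume $\sigma_\xi=1$. In this section $c$ and $C$ depend only on $k$ and $B$, and $\eps=\sqrt\delta/L$.

\subsection{Construction}

Split $\{1,\dots,p-1\}$ into groups $I_1,\dots,I_k$ of size at least $m=\lfloor(p-1)/k\rfloor$, and let $I_{k+1}=\{p\}$. Define $z$ by $m\,\bP\{G>z\}=2n$, where $G\sim\mathcal N(0,1)$. For $L$ large, the usual Gaussian tail estimates give $L\le z^2\le2L$.

Let $\gamma_l=H(\rho_l)-T_l$ for $l\le k$, and $\gamma_{k+1}=\rho_{k+1}=0$. Assumption~\ref{ass} gives $0\le\gamma_l\le2B\delta$. Let $\zeta=C_1\delta/L$, where $C_1=C_1(k,B)$ is fixed in Section~\ref{sec:Bst}. We take $L\ge C_1$, so that $\zeta\le\delta$. Set
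\[
\nu_l=\frac{(\gamma_l+\zeta)\sqrt N}z,\qquad a_l=L^{2k+2}+L^{2l},\qquad\lambda_i=\delta L^{-2i-1}T_i .
\]
With $Z,Z',G_1,\dots,G_{p-1}$ independent standard Gaussian variables, define $X=(x_j)_{j\le p}$ by
\[
x_j=\frac{MZ+\rho_lZ'+\nu_lG_j}{a_l}\quad(j\in I_l,\ l\le k),\qquad\qquad x_p=\frac{MZ}{a_{k+1}} .
\]
Let $\beta^\star_p=a_{k+1}$ be the only nonzero coordinate of $\beta^\star$, so that $\langle X,\beta^\star\rangle=MZ$. The covariance of $X$ is diagonal plus rank at most two. It is positive definite because $M>0$ and every $\nu_l>0$.

For $\beta\in\bR^p$, let $b_l=\sum_{j\in I_l}\beta_j/a_l$ and $q_l=\sum_{j\in I_l}|\beta_j|/a_l$. Then $|b_l|\le q_l$ and $\|\beta\|_1=\sum_la_lq_l$. The coefficients of $\langle X,\beta-\beta^\star\rangle$ on $(Z,Z',G_1,\dots,G_{p-1})$ form the vector
\[
w=(w_0,w_1,v),\qquad w_0=M\Big(\sum_lb_l-1\Big),\quad w_1=\sum_l\rho_lb_l,\quad v_j=\frac{\nu_l\beta_j}{a_l}\ \ (j\in I_l,\ l\le k).
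\]
Thus $\|\Sigma^{1/2}(\beta-\beta^\star)\|_2=|w|$ and $\hs T(\beta)=|\xi-\bG w|/\sqrt N$, where $\bG$ is an $N\times(p+1)$ standard Gaussian matrix.

\subsection{Stochastic Argument}\label{sec:Bst}

With probability at least $1-2\exp(-N/(8L^2))$ we have $|\hs-1|\le1/L$. Condition on such a $\xi$, and write $\hH(t)=\sqrt{\hs^2+t^2}$. Since
\[
\hH(\rho_i)-\gamma_i-\hs T_i=\frac{\rho_i^2(1-\hs^2)}{\hH(\rho_i)+\hs H(\rho_i)}+(\hs-1)\gamma_i
\]
and $\hH'(t)=t/\hH(t)$, we have, for $i\le k$,
\begin{equation}\label{eq:hat}
|\hH(\rho_i)-\gamma_i-\hs T_i|\le C\delta/L,\qquad|\hH'(\rho_i)-H'(\rho_i)|\le C\sqrt\delta/L .
\end{equation}

Write the auxiliary vector of Lemma~\ref{lem:gordon} as $h=(g_0,g_0',g_1,\dots,g_{p-1})/\sqrt N$. With probability at least $1-C\exp(-cn/L^2)$:
\begin{enumerate}
\item[(i)] $|(g_0,g_0')|\le\eps\sqrt N$;
\item[(ii)] $\sum_{j\ge1}(|g_j|-z)_+^2\le Cn/L$;
\item[(iii)] each of $I_1,\dots,I_k$ contains at least $n$ indices with $g_j>z$.
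\end{enumerate}
For (i), note that $N\eps^2=n/L^2$. For (ii), the mean of the sum is at most $4p\,\bP\{G>z\}/z^2\le Cn/L$, and its square root is $1$-Lipschitz. Item (iii) is Chernoff's bound for binomial variables of mean at least $2n$.

\paragraph{A lower bound for every $\beta$.} By (i), (ii) and the Cauchy--Schwarz inequality, every $w\in\bR^{p+1}$ satisfies
\[
\langle h,w\rangle\le\frac z{\sqrt N}\|v\|_1+C\sqrt{\delta/L}\,|v|+\eps|w| .
\]
Lemma~\ref{lem:gordon}(a) gives, with probability at least $1-C\exp(-cn/L^2)$,
\begin{equation}\label{eq:Blow}
\forall\beta\in\bR^p,\qquad\hs T(\beta)\ge\hH(|w|)-\sum_{l\le k+1}(\gamma_l+\zeta)q_l-C\sqrt{\delta/L}\,|v|-4\eps|w| .
\end{equation}

\paragraph{A competitor in each group.} Fix $i\le k$. Consider the vectors $\beta=a_i\alpha$, where $\alpha$ is a probability vector supported on $I_i$ with entries at most $1/n$. Their images $w=(0,\rho_i,\nu_i\alpha)$ form a compact convex set $A_i\subset tB_2$, where
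\[
t^2=\rho_i^2+\frac{\nu_i^2}n=\rho_i^2+\frac{(\gamma_i+\zeta)^2}{\delta z^2}\le\rho_i^2+\frac{C\delta}L .
\]
By (i) and (iii), $\max_{A_i}\langle h,\cdot\rangle\ge\gamma_i+\zeta-\eps\rho_i$. Lemma~\ref{lem:gordon}(b) and \eqref{eq:hat} show that, with probability at least $1-C\exp(-cn/L^2)$, one of these vectors satisfies
\[
\hs T(\beta)\le\big(\hH(t)-\gamma_i-\zeta+4\eps t\big)_+\le\big(\hs T_i-\zeta+C_2\delta/L\big)_+ .
\]
The constant $C_2$ does not depend on $C_1$, because only $\zeta\le\delta$ was used. Take $C_1=C_2$. Then
\begin{equation}\label{eq:Bup}
\forall i\le k,\quad\exists\beta^{(i)}:\qquad\|\beta^{(i)}\|_1=a_i\quad\mbox{and}\quad T(\beta^{(i)})\le T_i .
\end{equation}

\subsection{Deterministic Argument}

Work on \eqref{eq:Blow} and \eqref{eq:Bup}, and fix $i\le k$. Put
\[
\theta=\hH'(\rho_i),\qquad\mu=\delta L^{-2i-1}/\hs,\qquad\pi_l=\mu a_l+\theta\rho_l-\gamma_l\quad(l\le k+1).
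\]
Then $\lambda_i=\mu\hs T_i$. Moreover,
\begin{equation}\label{eq:size}
0\le\theta\rho_l\le C\delta,\qquad\delta L/2\le\mu a_l\le4\delta L^{2k-1}.
\end{equation}

\paragraph{The index $i$ nearly minimizes $\pi_l$.} For $l\le i$, admissibility gives
\[
H'(\rho_i)(\rho_l-\rho_i)-\gamma_l+\gamma_i=T_l-T_i-D(\rho_l,\rho_i)\ge0 .
\]
Together with $\mu(a_l-a_i)\ge-2\delta/L$ and \eqref{eq:hat}, this yields $\pi_l\ge\pi_i-C\delta/L$. For $l>i$, we have $\mu(a_l-a_i)\ge\delta L/4$, while the other terms of $\pi_l-\pi_i$ are $O(\delta)$, so $\pi_l\ge\pi_i$. Hence $\pi=\min_l\pi_l-\zeta$ satisfies
\begin{equation}\label{eq:pi}
\pi\ge\pi_i-C\delta/L,\qquad0\le\pi\le5\delta L^{2k-1}\le\eps M .
\end{equation}

\paragraph{A growth inequality.} For every $l\le k+1$,
\[
(\mu a_l-\gamma_l-\zeta)q_l+\theta\rho_lb_l\ge\pi b_l .
\]
Indeed, $\mu a_l-\gamma_l-\zeta\ge\theta\rho_l\ge0$ by \eqref{eq:size}. So the left-hand side is at least $(\pi_l-\zeta)b_l$ when $b_l\ge0$, and it is nonnegative when $b_l<0$. Summing over $l$ and using \eqref{eq:pi},
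\begin{equation}\label{eq:lin}
\mu\|\beta\|_1-\sum_l(\gamma_l+\zeta)q_l+\theta w_1\ge\pi\Big(1+\frac{w_0}M\Big)\ge\pi_i-C\delta/L-\eps|w| .
\end{equation}

Let $d=|w-(0,\rho_i,0)|$. The function $w\mapsto\hH(|w|)$ has gradient $(0,\theta,0)$ at $(0,\rho_i,0)$. Its Hessian is at least $\hs^2\hH(|w|)^{-3}I$, which is at least $cI$ when $d\le1$. By convexity,
\begin{equation}\label{eq:breg}
\hH(|w|)\ge\hH(\rho_i)+\theta(w_1-\rho_i)+c\min\{d^2,d\}.
\end{equation}
Insert \eqref{eq:breg} and \eqref{eq:lin} into \eqref{eq:Blow}. Using \eqref{eq:hat}, $|v|\le d$ and $\eps|w|\le\eps d+C\delta/L$, we obtain
\begin{equation}\label{eq:growth}
\forall\beta\in\bR^p,\qquad\hs\big(T(\beta)-T_i\big)+\mu\big(\|\beta\|_1-a_i\big)\ge c\min\{d^2,d\}-C\sqrt{\delta/L}\,d-C\delta/L .
\end{equation}

\subsection{End of the proof of Theorem~\ref{th:suf}}

Take $\beta=\hat\beta_{\lambda_i}$. If $T_i>0$, compare the LASSO objective at $\beta$ and at $\beta^{(i)}$, and divide by $\hs T_i$. This gives
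\[
\frac{\hs(\hT_{\lambda_i}-T_i)^2}{2T_i}+\hs\big(\hT_{\lambda_i}-T_i\big)+\mu\big(\|\beta\|_1-a_i\big)\le0 .
\]
If $T_i=0$, then $\lambda_i=0$ and $\beta^{(i)}$ interpolates, so $\hT_{\lambda_i}=0$ and $\|\beta\|_1\le a_i$.

In both cases the left-hand side of \eqref{eq:growth} is non-positive. For $L$ large this excludes $d\ge1$, and then gives $d\le C\sqrt{\delta/L}$. The right-hand side of \eqref{eq:growth} is now at least $-C\delta/L$. Since $T_i\le C$, it follows that $(\hT_{\lambda_i}-T_i)^2\le C\delta/L$. Finally,
\[
|\hr_{\lambda_i}-\rho_i|=\big||w|/\hs-\rho_i\big|\le2d+2\rho_i/L\le C\sqrt{\delta/L}.
\]
This completes the proof.\qed

\subsection{Proofs of Remarks~\ref{rem:std} and~\ref{rem:well}}\label{sec:rem}

For Remark~\ref{rem:std}, let $I_{k+1}=\{p-1,p\}$, and let $\beta^\star$ equal $a_{k+1}/2$ on both indices. Split every group into two halves, of size at least $m=\lfloor(p-2)/(2k)\rfloor$ when $l\le k$. Add $\ell_lZ''$ to the numerators on one half of $I_l$ and $-\ell_lZ''$ on the other. Here $Z''$ is a new standard Gaussian factor, and the $\ell_l>0$ are chosen so that all features have the same variance.

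The vector $w$ gains one coordinate, whose auxiliary Gaussian variable we include in (i). We require (iii) for each half. In $A_i$ we give mass $\frac12$ to each half, so that the new coordinate vanishes. The rest of the proof is unchanged. A common rescaling of the features, compensated in $\beta^\star$ and the $\lambda_i$, makes the variances equal to one.

For Remark~\ref{rem:well}, recall that $z_N^{\mathrm{all}}$ solves $\sum_j\bP\{\Sigma_{jj}^{1/2}|G|>z_N^{\mathrm{all}}\}=N$. Hence $(z_N^{\mathrm{all}})^2\le2\max_j\Sigma_{jj}\log p$. For $p=N^2$ and large $N$, we have $M+\rho_l+\nu_l\le C\delta\sqrt{N/L}$ and $a_l\ge L^8$. Therefore $z_N^{\mathrm{all}}/\sqrt N\le C\delta L^{-8}$, whereas $\lambda_i\ge\delta L^{-7}/2$.\qed

\section{Proof of Theorem~\ref{th:log}}\label{sec:C}

We may assume $\hr_{\lambda_-},\hr_{\lambda_+}\le1$. Let $Q=r^2\log(e+p/(Nr^2))$, and note that $Q$ is an increasing function of $r$.

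We first show that $\hT_{\lambda_-}\ge1-CQ$. Let $s=\Psi(\hat w_{\lambda_-})$ and $a=\overline{\hr_{\lambda_-}}$, so that $\eps\le a\le r\le2$. Combining \eqref{eq:L} at $\hat w_{\lambda_-}$ with \eqref{eq:U} at $t=2a$,
\[
\omega_s(2a)-\omega_s(a)\le H(2a)-H(a)+30\eps a\le32a^2 .
\]
The set $K_s$ is the convex hull of $2p$ points, so Lemma~\ref{lem:poly} gives $\omega_s(a)\le CQ$. By \eqref{eq:L} again, $1-\hT_{\lambda_-}\le\omega_s(a)+6a^2\le CQ$.

Next, \eqref{eq:one} gives $\hT_\lambda\le\hT_{\lambda_+}\le1+C(\hr_{\lambda_+}^2+\eps^2)$. Let $u=\min\{\hr_\lambda,1\}$. There is nothing to prove if $u\le\hr_{\lambda_-}$. Otherwise \eqref{eq:two} applies to $\lambda_-\le\lambda$. Since $H''\ge\frac13$ on $[0,1]$,
\[
\frac{u^2}{12}-\frac{\hr_{\lambda_-}^2}6\le\frac{(u-\hr_{\lambda_-})^2}6\le D(u,\hr_{\lambda_-})\le C\big(Q+\hr_{\lambda_+}^2\big)+21\eps^{1/2}(2u+\eps)^{3/2}.
\]
By Young's inequality, the last term is at most $u^2/24+C\eps^2$. Hence $u^2\le C(Q+\hr_{\lambda_+}^2)$.\qed

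\section{Technical Background}

\subsection{Gaussian Min-Max Theorem}

We use Gordon's inequality \cite{Gor} in the form of \cite[Theorem 3]{TOH}. Let $\bG\in\bR^{N\times d}$, $g\in\bR^N$ and $g'\in\bR^d$ be independent and standard Gaussian. For compact $A\subset\bR^d$ and $U\subset\bR^N$, continuous $\psi$, and $x\in\bR$,
\[
\bP\Big\{\min_{w\in A}\max_{u\in U}\langle u,\bG w\rangle+\psi(w,u)<x\Big\}\le2\,\bP\Big\{\min_{w\in A}\max_{u\in U}|w|\langle g,u\rangle+|u|\langle g',w\rangle+\psi(w,u)\le x\Big\}.
\]
Applying this at levels increasing to $x$ makes the inequality inside the right-hand probability strict. Part (a) of the next lemma is a version of \cite[Theorem 1]{ZKSS} conditional on the noise.

\begin{Lemma}\label{lem:gordon}
Fix $\xi\in\bR^N\setminus\{0\}$ and $0<\eps\le1$. Let $\hs=|\xi|/\sqrt N$, $\hH(t)=\sqrt{\hs^2+t^2}$, $\tau(w)=|\xi-\bG w|/\sqrt N$, $h\sim\mathcal N(0,I_d/N)$ and $\eta=8\exp(-N\eps^2/8)$.
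\begin{enumerate}
\item[(a)] If $A$ is closed and $F$ is continuous, then
\[
\bP\big\{\exists w\in A:\tau(w)<\hH(|w|)-F(w)-3\eps|w|\big\}\le2\,\bP\big\{\exists w\in A:\langle h,w\rangle>F(w)\big\}+\eta .
\]
\item[(b)] If $A\subset tB_2$ is nonempty, compact and convex, and $x\in\bR$, then
\[
\bP\Big\{\min_A\tau>\big(\hH(t)-x+3\eps t\big)_+\Big\}\le2\,\bP\Big\{\max_{w\in A}\langle h,w\rangle<x\Big\}+\eta .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
With probability at least $1-\eta/2$, we have $|\langle\xi,g\rangle|\le\eps\hs N$ and $\big||g|^2-N\big|\le\eps N$. On this event, for all $r\ge0$,
\begin{equation}\label{eq:g}
\Big|\frac{|\xi\pm rg|}{\sqrt N}-\hH(r)\Big|\le\frac{\eps r(2\hs+r)}{\hH(r)}\le3\eps r .
\end{equation}

For (a), we may assume by exhaustion that $A$ is compact. Write $\tau(w)=\max_{|u|=1}\langle u,\xi-\bG w\rangle/\sqrt N$. Gordon's inequality, applied to $-\bG$, leads to the auxiliary value
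\[
\min_{w\in A}\Big(\frac{\big|\xi+|w|g\big|}{\sqrt N}-\langle h,w\rangle-\hH(|w|)+F(w)+3\eps|w|\Big).
\]
This is nonnegative when \eqref{eq:g} holds and $\langle h,\cdot\rangle\le F$ on $A$.

For (b), let $\Phi=\min_{|u|=1}\max_{w\in A}\langle u,\bG w-\xi\rangle/\sqrt N$. The minimax theorem on $A\times B_2$ and homogeneity in $u$ give $\min_A\tau=(-\Phi)_+$. Apply Gordon's inequality to $\bG^\top$. The auxiliary value is at least
\[
\max_{w\in A}\Big(\langle h,w\rangle-\frac{\big|\xi-|w|g\big|}{\sqrt N}\Big).
\]
This is at least $x-\hH(t)-3\eps t$ when \eqref{eq:g} holds and $\max_A\langle h,\cdot\rangle\ge x$.
\end{proof}

\subsection{Local widths of polytopes}

The next lemma combines the degrees-of-freedom identity for polyhedra \cite{MW,TT} with a count of supports. The latter is familiar from lower bounds for sparse interpolation \cite{CL}.

\begin{Lemma}\label{lem:poly}
Let $K=\operatorname{conv}(v_1,\dots,v_m)\subset\bR^d$, and let $\omega(t)=\bE\max_{K\cap tB_2}\langle h,\cdot\rangle$ with $h\sim\mathcal N(0,I_d/N)$. Suppose that $a\ge N^{-1/2}$, $K\cap aB_2\ne\emptyset$ and $\omega(2a)-\omega(a)\le32a^2$. Then $\omega(a)\le Ca^2\log(e+m/(Na^2))$ for an absolute constant $C$.
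\end{Lemma}

\begin{proof}
Replacing $K$ and $a$ by $\sqrt NK$ and $\sqrt Na$, we may assume that $N=1$ and $a\ge1$. Let $\Pi$ be the Euclidean projection onto $K$, and let $t_*$ maximize $\omega(t)-t^2/2$. By \cite[Corollary 1.2]{Cha}, $\bE|\Pi h|^2\le C\max\{t_*^2,1\}$; this does not require $0\in K$. By concavity, the slope of $\omega$ is at most $32a$ beyond $2a$. Hence $t_*\le32a$ and $\bE|\Pi h|^2\le Ca^2$.

Let $F$ be the face of $K$ whose relative interior contains $\Pi h$. Near almost every $h$, $\Pi$ is the orthogonal projection onto the affine hull of $F$. Stein's formula therefore gives $\bE\langle h,\Pi h\rangle=\bE\dim F$. By Carath\'eodory's theorem, $\Pi h\in\operatorname{span}(v_j:j\in S)$ for a random $S\subset\{1,\dots,m\}$ of cardinality $\#S=\dim F+1$. Let $x=\bE\#S$, and let $P_S$ be the orthogonal projection onto this span.

Put $\psi(j)=j\log(em/j)$. This function is concave, and $\psi(j)\ge j$ and $\binom mj\le e^{\psi(j)}$ for $1\le j\le m$. Summing over all possible nonempty sets $S$,
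\[
\bE\exp\Big(\tfrac14|P_Sh|^2-3\psi(\#S)\Big)\le\sum_{j=1}^m\binom mj2^{j/2}e^{-3\psi(j)}\le\sum_{j\ge1}(\sqrt2e^{-2})^j\le1 .
\]
Two applications of Jensen's inequality give $\bE|P_Sh|^2\le12\psi(x)$. By the Cauchy--Schwarz inequality,
\[
(x-1)^2=\big(\bE\langle P_Sh,\Pi h\rangle\big)^2\le Ca^2x\log(em/x).
\]
So either $x\le2a^2$ or $x\le Ca^2\log(em/a^2)$. To conclude, note that
\[
\omega(a)-\frac{a^2}2\le\bE\max_{w\in K}\Big(\langle h,w\rangle-\frac{|w|^2}2\Big)\le\bE\langle h,\Pi h\rangle\le x .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:E}

We use Theorems~\ref{th:nec} and~\ref{th:log} with $\eps=N^{-1/4}$, and Theorem~\ref{th:suf} with $n=N$.

\paragraph{Example~\ref{ex:gold}.} By \eqref{eq:one}, $\hT_{\lambda_+}-\hT_{\lambda_-}\le1+o_{\bP}(1)$. Since $D(3,0)>2$, inequality \eqref{eq:two} with $u=3$ shows that $\hr_\lambda\le3$ on $[\lambda_-,\lambda_+]$ with probability tending to one. Add \eqref{eq:two} for the pairs $(\lambda_-,\lambda)$ and $(\lambda,\lambda_+)$, and use \eqref{eq:D0}. Uniformly in $\lambda$,
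\[
\frac{\hr_\lambda^2}{H(\hr_\lambda)}\le1+o_{\bP}(1).
\]
The function $h\mapsto h/\sqrt{1+h}$ is increasing and equals one at $h=\varphi$, which proves the upper bound.

Since $H(\sqrt\varphi)=\varphi$, the set $\{(1,0),(1/\varphi,\sqrt\varphi),(0,0)\}$ is admissible, and Theorem~\ref{th:suf} realizes it with $\lambda_3=0$. The assertion for $p=O(N)$ follows from Theorem~\ref{th:log}.

\paragraph{Example~\ref{ex:many}.} For necessity, add \eqref{eq:two} over consecutive tuning parameters, and use \eqref{eq:D0} and \eqref{eq:one}.

For sufficiency, start from $(1,0)$. For each $j$, lower $T$ by $D(0,\sqrt{h_j})$ and set $\rho=\sqrt{h_j}$; then lower $T$ by $D(\sqrt{h_j},0)$ and set $\rho=0$. The hypothesis keeps $T$ in $[0,1]$. The resulting set is admissible, because
\[
D(u,t)\le H(u)-\frac1{H(t)}=D(u,0)+D(0,t).
\]

\paragraph{Example~\ref{ex:rough}.} The graph of $f$ is admissible, since $D(u,t)\le(u-t)^2/2$. Fix a large $k$, and apply Theorem~\ref{th:suf} to $T_i=\frac{k-i}{k-1}$ and $\rho_i=f(T_i)$. If $\hT_\lambda\le1$, let $\lambda_i$ be the largest of $\lambda_1,\dots,\lambda_k$ not exceeding $\lambda$; it exists because $\lambda_k=0$. Then
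\[
0\le\hT_\lambda-\hT_{\lambda_i}\le\frac1{k-1}+o_{\bP}(1).
\]
Apply \eqref{eq:two} with $u$ the point closest to $\hr_\lambda$ among those within distance one of $\hr_{\lambda_i}$. This gives $|\hr_\lambda-\hr_{\lambda_i}|\le C_fk^{-1/2}+o_{\bP}(1)$, uniformly in $\lambda$, where $C_f$ depends only on $\max f$. By the H\"older condition, $|\hr_\lambda-f(\hT_\lambda)|$ obeys a bound of the same form. It remains to let $k\to\infty$ slowly enough with $N$.

\end{document}
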